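\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\defeq}{\stackrel{\Delta}{=}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{A Quantile Proof of the Non-asymptotic Equipartition Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an independent and identically distributed source, the non-asymptotic
equipartition property (NEP) of Yang and Meng bounds each tail of
$-\frac1n\ln p(X_1\cdots X_n)$ from above and below at every block length $n$.
It assumes that $-\ln p(X_1)$ has positive variance, a finite third absolute
moment, and a finite exponential moment on the side in question, and its bounds
are written in terms of the Berry--Esseen constant. A short proof is given here,
with the same constants. Read on the quantile scale, the Berry--Esseen inequality
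is a pointwise estimate, and the two bounds of the NEP are integrals of one
monotone function shifted in opposite directions. The argument covers both tails
and, under the corresponding assumptions, the NEPs with respect to conditional
entropy, mutual information, and relative entropy. When the Berry--Esseen error
term exceeds $1/2$, one parameter of the original upper bound has to be truncated,
as an example shows. The fixed rate source coding theorem of Yang and Meng for
non-uniform finite alphabet sources is also derived, with a single calculation
for its three regimes of vanishing error probability.
\end{abstract}

\section{Introduction}

Let $X=\{X_i\}_{i=1}^\infty$ be an independent and identically distributed (IID)
source with probability mass or density function $p(x)$ and finite Shannon or
differential entropy $H(X)$, in nats. Write $X^n=X_1\cdots X_n$. By the asymptotic
equipartition property \cite{cover}, $-\frac1n\ln p(X^n)$ converges to $H(X)$ in
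probability. Coding at a fixed block length calls for a quantitative form of this
statement.

Yang and Meng \cite{ym} supplied one and named it the non-asymptotic equipartition
property (NEP). Suppose that $-\ln p(X_1)$ has positive variance and a finite third
absolute moment, and that $\E[p^{-\lambda}(X_1)]<\infty$ for some $\lambda>0$.
Their main result \cite[Theorem~2]{ym} reads
\begin{equation}\label{eq:intro}
 \underline\xi\,e^{-nr(\delta)}
 \le \Pr\Big\{-\frac1n\ln p(X^n)>H(X)+\delta\Big\}
 \le \bar\xi\,e^{-nr(\delta)}
\end{equation}
for $\delta$ in an interval $(0,\Delta^*)$ determined by the source. Here $r$ is
the Chernoff exponent, and $\underline\xi$ and $\bar\xi$ are explicit factors, both
of order $n^{-1/2}$ for fixed $\delta$. Bounds of this form are applied to source
coding in \cite{ym} and to channel coding in \cite{ym2}.

Following Cram\'er \cite{cramer} and Bahadur and Ranga Rao \cite{br}, the proof in
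\cite{ym} starts with an exponential change of measure. This leaves the expectation
of $e^{-aW}1_{\{W>0\}}$ to be estimated, where $W$ is nearly Gaussian and $a$ may
be of order $\sqrt n$. The difficulty is that the expectation is then of the same
order as the error of the Gaussian approximation. It is overcome in \cite{ym} with
two integral representations, a different truncated estimate for each, and three
integrations by parts. The shorter arguments of Fan, Grama, and Liu \cite{fgl} and
Nakibo\u{g}lu \cite{nak} prove related bounds, but not \eqref{eq:intro}; see
Remark~\ref{rem:earlier}.

In this paper we keep the change of measure and replace what follows it. If
$w(u)$ is the upper quantile function of $W$, $Q$ is the Gaussian tail function,
and $\kappa$ is the Berry--Esseen error term, then
\[
 |Q(w(u))-u|\le\kappa\qquad\text{for every }u\in(0,1).
\]
Since $e^{-aw}$ is an increasing function of $Q(w)$, we may replace $Q(w(u))$ by
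$u-\kappa$ or by $u+\kappa$ inside the expectation. The first choice gives
$\underline\xi$ and the second gives $\bar\xi$, in one line each. Quantile
representations are classical (see the survey \cite{mz}), but we have not found
this use of them elsewhere. Beyond calculus and elementary probability, the only
result quoted is the Berry--Esseen inequality, which defines the constant in the
statement to be proved.

Section~\ref{sec:entropy} contains the proof, for both tails at once, and a
correction to \eqref{eq:intro} that is needed when $\kappa>1/2$.
Section~\ref{sec:other} obtains the other NEPs by substitution.
Section~\ref{sec:coding} derives the source coding theorem of \cite{ym} for
non-uniform sources on a finite alphabet.

\section{NEP With Respect to Entropy}\label{sec:entropy}

Put $V_i=-\ln p(X_i)-H(X)$ for the right NEP and $V_i=\ln p(X_i)+H(X)$ for the left
NEP, and let $S=V_1+\cdots+V_n$. The events studied in \cite{ym} are then
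$\{S>n\delta\}$ and $\{S\ge n\delta\}$, respectively. The particular form of $V_i$
plays no role, so \emph{throughout this section $V_1,\dots,V_n$ may be any
independent random variables with zero means} under a probability measure $P$.

Define
\[
 \Lambda(\lambda)\defeq\frac1n\ln\E e^{\lambda S},\qquad
 \lambda^*\defeq\sup\{\lambda\ge0:\Lambda(\lambda)<\infty\},\qquad
 r(\delta)\defeq\sup_{\lambda\ge0}\,[\lambda\delta-\Lambda(\lambda)].
\]
For identically distributed $V_i$, these do not depend on $n$. The assumptions of
the NEP are
\begin{equation}\label{eq:A}
 \lambda^*>0,\qquad \sigma^2\defeq\frac1n\E S^2>0,\qquad
 \E|V_i|^3<\infty\quad(1\le i\le n).
\end{equation}
For $\lambda\in[0,\lambda^*)$, let $dP_\lambda=e^{\lambda S-n\Lambda(\lambda)}dP$,
with expectation $\E_\lambda$. This density factorizes, so the $V_i$ remain
independent under $P_\lambda$. Set
\[
 \sigma_\lambda^2\defeq\frac1n\sum_{i=1}^n\E_\lambda|V_i-\E_\lambda V_i|^2,\qquad
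 M_\lambda\defeq\frac1n\sum_{i=1}^n\E_\lambda|V_i-\E_\lambda V_i|^3 .
\]
For the right NEP, $r$, $\sigma_\lambda$, and $M_\lambda$ are the quantities $r_X$,
$\sigma_H(X,\lambda)$, and $M_H(X,\lambda)$ of \cite{ym}.

Assume \eqref{eq:A}. For $0\le k\le3$ and $0\le\lambda\le\lambda_1<\lambda^*$, the
variable $|V_i|^ke^{\lambda V_i}$ is dominated by the integrable variable
$|V_i|^k(1+e^{\lambda_1V_i})$. Hence $M_\lambda$ is finite, $\Lambda$ is of class
$C^3$ on $[0,\lambda^*)$, and
\[
 \Lambda'(\lambda)=\frac1n\E_\lambda S,\qquad \Lambda''(\lambda)=\sigma_\lambda^2>0.
\]
The last inequality holds because $P_\lambda$ and $P$ have the same null sets.
Thus $\Lambda'$ is an increasing bijection of $[0,\lambda^*)$ onto an interval
$[0,\Delta^*)$. We first record the standard facts about $r$ (cf.\
\cite[Section~2.2]{dz}).

\begin{theorem}[Weak NEP]\label{th:weak}
\mbox{}
\begin{enumerate}
\item[(a)] $P\{S\ge n\delta\}\le e^{-nr(\delta)}$ for every $\delta\ge0$.
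\item[(b)] Assume \eqref{eq:A}. If $\delta=\Lambda'(\lambda)$ with
$\lambda\in[0,\lambda^*)$, then $r(\delta)=\lambda\delta-\Lambda(\lambda)$ and
$r'(\delta)=\lambda$. As $\delta\downarrow0$,
\begin{equation}\label{eq:taylor}
 r(\delta)=\frac{\delta^2}{2\sigma^2}+O(\delta^3).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:weak}]
Part (a) is Markov's inequality for $e^{\lambda S}$, optimized over $\lambda$.
In part (b), Jensen's inequality gives, for every $\beta\ge0$,
\[
 \Lambda(\beta)-\Lambda(\lambda)=\frac1n\ln\E_\lambda e^{(\beta-\lambda)S}
 \ge(\beta-\lambda)\delta,
\]
whether or not $\Lambda(\beta)$ is finite. So the supremum defining $r(\delta)$ is
attained at $\lambda$. The inverse of $\Lambda'$ is of class $C^2$, and
$r'(\delta)=\lambda+(\delta-\Lambda'(\lambda))\frac{d\lambda}{d\delta}=\lambda$.
Therefore $r$ is of class $C^3$, with $r(0)=r'(0)=0$ and $r''(0)=1/\sigma^2$,
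which gives \eqref{eq:taylor}.
\end{IEEEproof}

Let $\phi$ be the standard Gaussian density and $Q(t)=\int_t^\infty\phi(s)\,ds$.
As in \cite{ym}, $C<1$ denotes a constant for which the Berry--Esseen inequality
holds. That is, for all independent zero mean $Z_1,\dots,Z_n$ with finite third
absolute moments and $s^2=\sum_i\E Z_i^2>0$,
\[
 \sup_t\Big|\Pr\Big\{\sum_iZ_i>st\Big\}-Q(t)\Big|\le\frac{C}{s^3}\sum_i\E|Z_i|^3 .
\]
One may take $C=0.56$ \cite{shev}. Under $P_\lambda$ this says that, for all real $t$,
\begin{equation}\label{eq:BE}
 |P_\lambda\{W>t\}-Q(t)|\le\kappa_\lambda,\qquad\text{where}\quad
 W\defeq\frac{S-n\Lambda'(\lambda)}{\sqrt n\,\sigma_\lambda},\quad
 \kappa_\lambda\defeq\frac{CM_\lambda}{\sqrt n\,\sigma_\lambda^3}.
\end{equation}
Since $Q$ is continuous, \eqref{eq:BE} also holds with $W\ge t$ in place of $W>t$.

\begin{theorem}[Strong NEP]\label{th:strong}
Assume \eqref{eq:A}, and let $n$ be any positive integer.
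\begin{enumerate}
\item[(a)] For $\delta\in(0,\Delta^*)$, put $\lambda=r'(\delta)$,
$a=\sqrt n\,\lambda\sigma_\lambda$, and $\kappa=\kappa_\lambda$. Define
$\rho^*,\rho_*\in[0,\infty]$ by $Q(\rho^*)=\min\{\kappa,\frac12\}$ and
$Q(\rho_*)=\max\{\frac12-2\kappa,0\}$. Then
\begin{equation}\label{eq:main}
 \underline\xi(\delta)\,e^{-nr(\delta)}\le P\{S>n\delta\}\le P\{S\ge n\delta\}
 \le\bar\xi(\delta)\,e^{-nr(\delta)},
\end{equation}
where
\[
 \underline\xi(\delta)=e^{a^2/2}Q(\rho_*+a),\qquad
 \bar\xi(\delta)=2\kappa+e^{a^2/2}\,[Q(a)-Q(\rho^*+a)].
\]
\item[(b)] For every real $\delta$, both $P\{S>n\delta\}$ and $P\{S\ge n\delta\}$
differ from $Q(\delta\sqrt n/\sigma)$ by at most $\kappa_0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:strong}]
Part (b) is \eqref{eq:BE} at $\lambda=0$. For part (a), let
\[
 w(u)\defeq\min\{t:P_\lambda\{W>t\}\le u\},\qquad 0<u<1.
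\]
We have $w(u)>t$ exactly when $u<P_\lambda\{W>t\}$, so the law of $w$ under
Lebesgue measure on $(0,1)$ is the law of $W$ under $P_\lambda$. Also, $u$ lies
between $P_\lambda\{W>w(u)\}$ and $P_\lambda\{W\ge w(u)\}$, and by \eqref{eq:BE}
both are within $\kappa$ of $Q(w(u))$. Hence
\begin{equation}\label{eq:quantile}
 u-\kappa\le Q(w(u))\le u+\kappa .
\end{equation}
In particular, $w(u)>0$ for $u<\frac12-\kappa$, and $w(u)<0$ for $u>\frac12+\kappa$.

Define a non-decreasing function $g$ on the real line by $g(Q(t))=e^{-at}$ for
$t\ge0$, with $g=0$ on $(-\infty,0]$ and $g=1$ on $[\frac12,\infty)$. By
Theorem~\ref{th:weak}(b), $dP=e^{-nr(\delta)}e^{-aW}dP_\lambda$. Together with
\eqref{eq:quantile}, this gives
\begin{align}
 e^{nr(\delta)}P\{S>n\delta\}&=\int_{\{w>0\}}g(Q(w(u)))\,du
 \ge\int_0^{\frac12-\kappa}g(u-\kappa)\,du
 =\int_0^{Q(\rho_*)}g(v)\,dv,\label{eq:low}\\
 e^{nr(\delta)}P\{S\ge n\delta\}&=\int_{\{w\ge0\}}g(Q(w(u)))\,du
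 \le\int_0^{\frac12+\kappa}g(u+\kappa)\,du
 \le2\kappa+\int_{Q(\rho^*)}^{\frac12}g(v)\,dv.\label{eq:up}
\end{align}
The right sides are $\underline\xi(\delta)$ and $\bar\xi(\delta)$, because the
substitution $v=Q(t)$ shows that, for $0\le x\le y\le\infty$,
\begin{equation}\label{eq:gauss}
 \int_{Q(y)}^{Q(x)}g(v)\,dv=\int_x^ye^{-at}\phi(t)\,dt
 =e^{a^2/2}\,[Q(x+a)-Q(y+a)].
\end{equation}
\end{IEEEproof}

With the two choices of $V_i$ made at the start of the section,
Theorems~\ref{th:weak} and~\ref{th:strong} give Theorems 1--3 of \cite{ym}.

\begin{remark}\label{rem:trunc}
In \cite{ym}, the parameters are defined by $Q(\rho^*)=\kappa$ and
$Q(\rho_*)=\frac12-2\kappa$, without truncation. Wherever these equations have
solutions they agree with ours, except that $\rho^*<0$ for $\frac12<\kappa<1$.
In that range the untruncated upper bound can be false. Take $n=1$ and a binary
source with $p(1)=\theta$. Since $C<1$, we can fix $q\in(0,1)$ with
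\[
 \frac12<C\,\frac{q^2+(1-q)^2}{\sqrt{q(1-q)}}<1 .
\]
For small $\theta$, choose $\lambda>0$ in the right NEP so that
$P_\lambda\{X_1=1\}=q$. Then $\kappa$ is the number just displayed, while
$a=\sqrt{q(1-q)}\,\ln\frac{q(1-\theta)}{\theta(1-q)}\to\infty$ as
$\theta\downarrow0$. The untruncated factor
$2\kappa-\int_{\rho^*}^0e^{-at}\phi(t)\,dt$ therefore tends to $-\infty$.
\end{remark}

\begin{remark}\label{rem:earlier}
After \cite{ym}, the closest argument known to us is that of
\cite[Theorem~4]{fgl}. It writes $e^{nr(\delta)}P\{S>n\delta\}$ as
$\int_0^\infty ae^{-at}P_\lambda\{0<W\le t\}\,dt$ and replaces $W$ by a Gaussian
variable. In our notation this yields the bounds $e^{a^2/2}Q(a)\pm2\kappa$. Since
$e^{a^2/2}Q(a)<1/(a\sqrt{2\pi})$, the lower one is negative, however large $n$ is,
once $2\sqrt{2\pi}\,C\lambda M_\lambda\ge\sigma_\lambda^2$. Another method applies
\eqref{eq:BE} to intervals of $S$ of constant length \cite[Lemma~47]{ppv},
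\cite[Lemma~3.4]{nak}. It gives the order $n^{-1/2}$ at fixed $\delta$, but not the
factors in \eqref{eq:main}.
\end{remark}

\begin{remark}
The proof also explains these factors: for $\kappa<\frac14$, they are the best
that \eqref{eq:BE} alone can give. Let $U$ be uniform on $(0,1)$. Any $W$ with
$|Q(W)-U|\le\kappa$ satisfies the inequality in \eqref{eq:BE}. Taking
$Q(W)=\min\{U+\kappa,\frac12\}$ for $U\le\frac12+\kappa$, and $Q(W)=U$ otherwise,
makes the mean of $e^{-aW}1_{\{W\ge0\}}$ equal to $\bar\xi$. Taking
$Q(W)=\max\{U-\kappa,\eta\}$ for $U<\frac12-\kappa$, and $Q(W)=\max\{U,\frac12\}$
otherwise, makes the mean of $e^{-aW}1_{\{W>0\}}$ tend to $\underline\xi$ as
$\eta\downarrow0$.
\end{remark}

\section{NEP With Respect to Conditional Entropy, Mutual Information,
and Relative Entropy}\label{sec:other}

Let $(X,Y)=\{(X_i,Y_i)\}_{i=1}^\infty$ be an IID source pair. When $H(X|Y)$,
respectively $I(X;Y)$, is finite, we may take
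\begin{align}
 V_i&=\pm\big[-\ln p(X_i|Y_i)-H(X|Y)\big],\label{eq:cond}\\
 V_i&=\pm\Big[\ln\frac{p(Y_i|X_i)}{p(Y_i)}-I(X;Y)\Big].\label{eq:mi}
\end{align}
For relative entropy, let $X$ be discrete, and fix a sequence $x^n$ whose type $t$
has full support. Put $q_t(y)=\sum_xt(x)p(y|x)$ and
$D(t,x)=\int p(y|x)\ln\frac{p(y|x)}{q_t(y)}\,dy$, where the integral is a sum for
discrete $Y$. Let $P$ be the conditional law given $X^n=x^n$, and take
\begin{equation}\label{eq:rel}
 V_i=\pm\Big[\ln\frac{p(Y_i|x_i)}{q_t(Y_i)}-D(t,x_i)\Big].
\end{equation}
In this case
\[
 \Lambda(\lambda)=\sum_xt(x)\Big\{\ln\int p(y|x)
 \Big[\frac{p(y|x)}{q_t(y)}\Big]^{\pm\lambda}dy\mp\lambda D(t,x)\Big\},
\]
and $r$, $\Delta^*$, $\sigma_\lambda$, and $M_\lambda$ depend on $n$ and $x^n$ only
through $t$.

\begin{theorem}[Right and Left NEPs for Source Pairs]\label{th:pairs}
For each of \eqref{eq:cond}--\eqref{eq:rel} and either sign,
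Theorem~\ref{th:weak}(a) holds. If the chosen $V_i$ satisfy \eqref{eq:A}, then
Theorems~\ref{th:weak}(b) and~\ref{th:strong} hold as well.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:pairs}]
In each case the $V_i$ are independent with zero means, so
Section~\ref{sec:entropy} applies.
\end{IEEEproof}

\begin{remark}
The plus signs give Theorems 4, 7, and 9 of \cite{ym}, and the minus signs give
Theorems 5, 6, and 8. Besides Remark~\ref{rem:trunc}, two points should be noted.
First, $p(Y^n|X^n)$ in Theorems 4(b) and 5(b) of \cite{ym} is a misprint for
$p(X^n|Y^n)$. Second, $q_t(y)/p(y)$ lies between positive constants, so the first
and third conditions in \eqref{eq:A} are the same for \eqref{eq:rel} as for
\eqref{eq:mi}. The condition $\sigma^2>0$ and the endpoint $\Delta^*$, however,
must be those of \eqref{eq:rel} for the bounds to be defined, whereas Theorems 8
and 9 of \cite{ym} print those of \eqref{eq:mi}. The later paper
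\cite[Section~III]{ym2} states them in terms of $t$, as we do.
\end{remark}

\section{NEP Application to Fixed Rate Source Coding}\label{sec:coding}

Let $p$ be positive and non-uniform on a finite alphabet $\mathcal X$. Write
$H=H(X)$ and take $V_i=-\ln p(X_i)-H$. Then \eqref{eq:A} holds with
$\lambda^*=\infty$, and $r$ is an increasing bijection of $[0,\Delta^*)$ onto an
interval $[0,r_{\max})$. A fixed rate code is a set $A\subseteq\mathcal X^n$, with
rate $\frac1n\ln|A|$ and error probability $P\{X^n\notin A\}$. Given
$\epsilon_n\in(0,1)$, let $R_n$ be the least rate of a code with error probability
at most $\epsilon_n$. For $\delta\in(0,\Delta^*)$ and $\lambda=r'(\delta)$, define
\[
 b(\delta,d)\defeq\frac12-Q\Big(\frac{d}{\sqrt n\,\sigma_\lambda}\Big)-2\kappa_\lambda .
\]
The next result is Theorem 10 of \cite{ym}, where $\bar\delta$ and
$\underline\delta$ are specified by equations that imply \eqref{eq:choice}.

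\begin{theorem}\label{th:coding}
For the source above and any $n$, let $\bar\delta,\underline\delta\in(0,\Delta^*)$
satisfy
\begin{equation}\label{eq:choice}
 \bar\xi(\bar\delta)\,e^{-nr(\bar\delta)}\le\epsilon_n
 <\underline\xi(\underline\delta)\,e^{-nr(\underline\delta)}.
\end{equation}
Then, for every $d$ with $b(\underline\delta,d)>0$,
\begin{equation}\label{eq:coding}
 \underline\delta-r(\underline\delta)+\frac{\ln b(\underline\delta,d)-d}{n}
 \le R_n-H\le\bar\delta .
\end{equation}
As $n\to\infty$, the rate behaves as follows.
\begin{enumerate}
\item[(a)] If $-\frac1n\ln\epsilon_n\to c\in(0,r_{\max})$ and
$s_n=-\frac{\ln\epsilon_n}{n}-\frac{\ln n}{2n}$, then
\[
 r^{-1}(s_n)+\frac{\ln\epsilon_n}{n}-O(n^{-1})\le R_n-H\le r^{-1}(s_n)+O(n^{-1}).
\]
\item[(b)] If $\epsilon_n=n^{-\alpha/2}e^{-n^\alpha}$ with $0<\alpha<1$, then
\[
 R_n-H=\sqrt2\,\sigma n^{-\frac{1-\alpha}2}+
 \begin{cases}
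 O(n^{-\frac{1+\alpha}2}),&\alpha<1/3,\\
 O(n^{-(1-\alpha)}),&\alpha\ge1/3.
 \end{cases}
\]
\item[(c)] If $\epsilon_n=n^{-\alpha}/\sqrt{\ln n}$ with $\alpha>0$, then
\[
 R_n-H=\sigma\sqrt{\frac{2\alpha\ln n}{n}}+O\Big(\frac1{\sqrt{n\ln n}}\Big).
\]
\item[(d)] If $\epsilon_n=\epsilon$ is constant, then
\[
 \frac{\sigma}{\sqrt n}Q^{-1}(\epsilon)-O\Big(\frac{\ln n}n\Big)\le R_n-H
 \le\frac{\sigma}{\sqrt n}Q^{-1}(\epsilon-\kappa_0)
 =\frac{\sigma}{\sqrt n}Q^{-1}(\epsilon)+O(n^{-1}),
\]
the explicit upper bound being valid whenever $\kappa_0<\epsilon$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:coding}]
For \eqref{eq:coding} we count sequences as in \cite{ym}. The code
$A(\delta)=\{x^n:p(x^n)\ge e^{-n(H+\delta)}\}$ has error probability
$P\{S>n\delta\}$, and no code of equal or smaller size does better. We claim that
\begin{equation}\label{eq:size}
 b(\delta,d)\,e^{n(H+\delta-r(\delta))-d}\le|A(\delta)|\le e^{n(H+\delta)}.
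\end{equation}
The upper bound holds for all real $\delta$, since probabilities sum to at most
one. For the lower bound, let $\delta\in(0,\Delta^*)$ and $\lambda=r'(\delta)$.
The sequences with $-d\le S-n\delta\le0$ lie in $A(\delta)$. Their total
$P_\lambda$-probability is at least $b(\delta,d)$ by \eqref{eq:BE}, and each has
$P_\lambda$-probability
\[
 p(x^n)\,e^{nr(\delta)+\lambda(S-n\delta)}\le e^{-n(H+\delta-r(\delta))+d}.
\]
This proves \eqref{eq:size}. By \eqref{eq:main} and \eqref{eq:choice},
$|A(\underline\delta)|\le e^{nR_n}\le|A(\bar\delta)|$, and \eqref{eq:coding}
follows.

We treat (a), (b), and (c) together. Fix $\delta_0\in(0,\Delta^*)$, with
$r(\delta_0)>c$ in case (a). Write $f\asymp h$ if, for large $n$, the ratio $f/h$
lies between positive constants independent of $n$ and $\delta$. For
$0<\delta\le\delta_0$, the parameter $\lambda$ stays in a compact interval, so
$\sigma_\lambda\asymp M_\lambda\asymp1$ and
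$\lambda\asymp\delta\asymp\sqrt{r(\delta)}$. Consequently
$a\asymp\sqrt{nr(\delta)}=O(\sqrt n)$ and $\kappa_\lambda\asymp\rho_*\asymp n^{-1/2}$.
In the middle integral of \eqref{eq:gauss}, keep only
$[\rho_*,\rho_*+\frac1a]$ for $\underline\xi$ and use $\phi\le\phi(0)$ for
$\bar\xi$. This gives
\[
 \frac1a\,e^{-a\rho_*-1}\,\phi\Big(\rho_*+\frac1a\Big)\le\underline\xi(\delta)
 \le\bar\xi(\delta)\le2\kappa_\lambda+\frac1{a\sqrt{2\pi}},
\]
and hence
\begin{equation}\label{eq:order}
 \underline\xi(\delta)\asymp\bar\xi(\delta)\asymp\frac1{\sqrt{nr(\delta)}}
 \qquad\text{for }1\le nr(\delta)\le nr(\delta_0).
\end{equation}
Moreover, $b(\delta,d)\ge\phi(1)d/(\sqrt n\,\sigma_\lambda)-2\kappa_\lambda$ when
$0\le d\le\sqrt n\,\sigma_\lambda$. So we can fix a constant $d$ with
$b(\delta,d)\ge n^{-1/2}$ for all large $n$ and all $\delta\in(0,\delta_0]$.

Let $\ell$ equal $ns_n$, $n^\alpha$, or $\alpha\ln n$ in case (a), (b), or (c),
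respectively. In every case $\ell\to\infty$ and
$\epsilon_n\asymp e^{-\ell}/\sqrt\ell$. For a constant $K>0$ and
$\delta=r^{-1}((\ell\pm K)/n)$, it follows from \eqref{eq:order} that both bounds
in \eqref{eq:main} are $\asymp e^{\mp K}\epsilon_n$. The implied constants do not
depend on $K$ once $\ell\ge2K$. Thus, for a large enough $K$ and all large $n$,
these two values of $\delta$ satisfy \eqref{eq:choice}, and \eqref{eq:coding} yields
\begin{equation}\label{eq:all}
 r^{-1}\Big(\frac{\ell-K}n\Big)-\frac{\ell+\frac12\ln n+d}{n}
 \le R_n-H\le r^{-1}\Big(\frac{\ell+K}n\Big).
\end{equation}
In case (a), $r^{-1}$ is Lipschitz near $c$ and $\ell+\frac12\ln n=-\ln\epsilon_n$,
so \eqref{eq:all} is the assertion. In the other two cases $\ell/n\to0$. By
\eqref{eq:taylor}, $r^{-1}(s)=\sigma\sqrt{2s}+O(s)$ as $s\downarrow0$, so both
sides of \eqref{eq:all} equal
\[
 \sigma\sqrt{\frac{2\ell}{n}}+O\Big(\frac1{\sqrt{n\ell}}+\frac{\ell+\ln n}{n}\Big).
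\]
Substituting the value of $\ell$ gives (b) and (c).

For (d), Theorem~\ref{th:strong}(b) shows that $A(\delta)$ has error probability
at most $\epsilon$ when $\delta=\frac{\sigma}{\sqrt n}Q^{-1}(\epsilon-\kappa_0)$.
The upper bound then follows from \eqref{eq:size}. For the lower bound we use the
usual information spectrum converse \cite[Section~1.3]{han}, which allows $\delta$
to have either sign. For large $n$, let
$\delta=\frac{\sigma}{\sqrt n}Q^{-1}(\epsilon+2\kappa_0)$, so that
$P\{S>n\delta\}\ge\epsilon+\kappa_0$. A code with error probability at most
$\epsilon$ must contain sequences outside $A(\delta)$ of total probability at
least $\kappa_0$, and each of them has probability less than $e^{-n(H+\delta)}$.
Hence $R_n-H\ge\delta+\frac1n\ln\kappa_0$. Since $\kappa_0\asymp n^{-1/2}$ and
$Q^{-1}$ is smooth near $\epsilon$, part (d) follows.
\end{IEEEproof}

\begin{remark}
The bounds in (a) are undefined for $c>r_{\max}$. For $c=r_{\max}$ and
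$s_n<r_{\max}$, they remain true. Indeed, $R_n\le\ln|\mathcal X|=H+\Lambda(1)$,
and $R_n$ does not decrease when $\epsilon_n$ is lowered. Part (a) at the exponent
$r(\Lambda'(1))$ therefore shows that $R_n-H\to\Lambda(1)$. The upper bound tends
to $\Delta^*>\Lambda(1)$. The lower bound tends to $\Delta^*-r_{\max}<\Lambda(1)$,
because $\delta-r(\delta)$ is strictly decreasing for $\delta>\Lambda'(1)$.
\end{remark}

\begin{remark}
The abstract of \cite{ym} states (c) with the smaller remainder
$O(\frac{\ln n}{n})$, for an error probability of order $n^{-\alpha}/\sqrt{\ln n}$.
This holds for $\epsilon_n=P\{S>n\delta\}$ with $\delta=r^{-1}(\frac{\alpha\ln n}n)$.
That sequence has the required order by \eqref{eq:main} and \eqref{eq:order}, the
code $A(\delta)$ is optimal for it, and \eqref{eq:size} gives
$R_n=H+\sigma\sqrt{2\alpha(\ln n)/n}+O(\frac{\ln n}{n})$. For constant error
probability, expansions finer than (d) are known; see \cite{kv} and the references
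there.
\end{remark}

\end{document}
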